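\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theor}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{remark}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}

\title{Recursive density estimators with nonnegative increments: minimax rates, up to logarithmic factors, for densities that may vanish}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Robbins--Monro density estimator remains a probability density if each of its increments is one. We determine, up to logarithmic factors, the minimax mean integrated squared error of such estimators when the stepsizes are nonrandom and each increment is a function of the last $q$ observations. The density lies in a known, sufficiently large H\"older ball of order $s>2$ on $[0,1]$ and may vanish. The rate is
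\[
n^{-\frac{2s}{2s+1}}+\left(n^{2s+2}q^{s-2}\right)^{-\frac{2}{4s+7}}+n^{-\frac45}q^{-\frac{6\sigma-4}{5\sigma+5}},\qquad\sigma=\min(s,7).
\]
For periodic densities the same formula holds with $\sigma=\min(s,9)$. Hence, for $s>7$ and a polynomial range of $q$, there is a boundary effect that no such estimator can remove. For $s=4$ the rate is $(nq)^{-4/5}+n^{-8/9}$. The exponent of the window needed for the unrestricted minimax rate is smallest at $s=4$ and tends to $4/19$ as $s\to\infty$.
\end{abstract}

\section{Introduction}

Positivity and accuracy have been in conflict since the beginning of density estimation. A nonnegative kernel produces a genuine density, but its mean integrated squared error ($MISE$) stops at the order $n^{-4/5}$ \citep{Ros56}. Kernels of higher order converge faster and take negative values.

Bernstein polynomials show the same conflict. Let $X_1,X_2,\ldots$ be independent with density $f$ on $[0,1]$, and put
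\[
T_m(y,x)=m\sum_{k=0}^{m-1}\mathbb{I}\left\{\frac km<y\le\frac{k+1}m\right\}\binom{m-1}{k}x^k(1-x)^{m-1-k}.
\]
The estimator of \citet{Vit75} averages the densities $T_m(X_i,\cdot)$ and has $MISE$ of order $n^{-4/5}$. With four derivatives, \citet{Leb10} reached $n^{-8/9}$ by using the signed kernel $2T_m-T_{m/2}$. \citet{SJ19} used this kernel as the increment $Z_k$ of the Robbins--Monro scheme
\begin{equation}\label{eq:rec}
f_k=(1-\gamma_k)f_{k-1}+\gamma_kZ_k .
\end{equation}
Their estimator keeps the rate $n^{-8/9}$, but it can be negative. They compared it with the nonnegative estimators of \citet{IK14}, which are not recursive.

This leads to the following question. How accurate can \eqref{eq:rec} be when every increment is a probability density? An increment computed from one observation is a nonnegative kernel, so we let it be an arbitrary function of the last $q$ observations. Like \citet{SJ19}, we do not assume that $f$ is bounded away from zero. Several of their test densities vanish at an edge.

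We answer the question up to logarithmic factors, for every $q$ and for sufficiently large H\"older balls of every order $s>2$. The zeros of $f$ govern much of the answer. Among densities with zeros, the hardest have many small bumps when $s\le7$, and a single cubic zero at an edge when $s>7$. In the periodic problem the bumps remain hardest up to $s=9$, where a single quartic zero takes over. Isolated quadratic zeros never determine the rate. Near most points of such a zero, $q$ observations determine the slope of $f$ even though they do not determine its value, and the slope is enough to correct the bias.

Several nonlinear estimators are nonnegative and beat $n^{-4/5}$. They use multiplicative correction \citep{TS80,JLN95}, variable bandwidths \citep{Abr82,GS10} or data sharpening \citep{CH99}. One can also correct a signed estimate afterwards \citep{GHU03}. All these methods let the whole sample interact. The efficiency of recursive kernel estimators was studied by \citet{HP94} and \citet{MPS09}. Lower bounds on the bias--variance trade-off without a sign constraint are due to \citet{DS23}, and rates in regions of low density to \citet{PR16}. We have not found the minimax risk for $q>1$ in the published literature.

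Our construction borrows the ideas of multiplicative correction and data sharpening. It estimates a reciprocal by truncated products over several resolutions, in the spirit of \citet{Rob08}, and it normalises by rejection sampling. One lower bound uses the integration by parts behind the van Trees inequality \citep{GL95}. The main new steps are a lower bound at a zero of uncertain location (Lemma~\ref{lem:zero}) and a matching estimate of the set where neither the value nor the slope of $f$ can be determined (Lemma~\ref{lem:int}).

Section~\ref{sec:ass} fixes the setting and Section~\ref{sec:main} states the results. Section~\ref{sec:app} gives applications and Section~\ref{sec:conc} concludes. The proofs are in Appendix~\ref{sec:proofs}.

\section{Assumptions and Notations}\label{sec:ass}

\begin{defi}
Let $s>2$ and let $s_0$ be the largest integer smaller than $s$. Put
\[
\|f\|_{C^s}=\sum_{k\le s_0}\|f^{(k)}\|_\infty+\sup_{x\ne y}\frac{|f^{(s_0)}(x)-f^{(s_0)}(y)|}{|x-y|^{s-s_0}}.
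\]
The class $\F$ consists of the probability densities on $[0,1]$ with $\|f\|_{C^s}\le L$. The periodic class $\F^\circ$ consists of the $f\in\F$ with $f^{(k)}(0)=f^{(k)}(1)$ for $k\le s_0$.
\end{defi}

We study \eqref{eq:rec} under three assumptions.
\begin{description}
\item[$(A1)$] $s>2$ and $L\ge L_0(s)$, where $L_0(s)$ is a sufficiently large constant.
\item[$(A2)$] The stepsizes $\gamma_k\in[0,1]$ and the initial density $f_0$ are nonrandom.
\item[$(A3)$] $Z_k$ is a probability density on $[0,1]$, and $Z_k(x)$ is a measurable function of $x$ and of the $X_i$ with $k-q<i\le k$.
\end{description}
\begin{itemize}
\item Assumption $(A1)$ ensures that the classes contain densities with zeros.
\item Assumptions $(A2)$ and $(A3)$ make every $f_k$ a density. The stepsizes and the increments may depend on $k$, $n$, $q$ and the class.
\item Assumption $(A3)$ excludes increments that read $f_{k-1}$ or another summary of the whole past. Without some such restriction, $Z_k$ could be any estimator based on the full sample.
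\end{itemize}

For $\G=\F$ or $\F^\circ$, let
\[
\M_{n,q}(\G)=\inf\ \sup_{f\in\G}\E_f\|f_n-f\|_2^2,
\]
where the infimum is over all schemes satisfying $(A2)$ and $(A3)$. We set $\ell=\log n$ and
\[
R_1=n^{-\frac{2s}{2s+1}},\quad R_2=\left(n^{2s+2}q^{s-2}\right)^{-\frac2{4s+7}},\quad
R_3(\sigma)=n^{-\frac45}q^{-\beta(\sigma)},\quad\beta(\sigma)=\frac{6\sigma-4}{5\sigma+5}.
\]
We write $A\lesssim B$ if $A\le CB$, and $A\lessapprox B$ if $A\le C\ell^CB$, where $C$ depends only on $s$ and $L$. The two-sided relations are $\asymp$ and $\approx$. All statements are for $n\ge n_0(s,L)$ and are uniform in $1\le q\le n$. Finally, $P_f(I)=\int_If$, and $I_t=[x-t,x+t]\cap[0,1]$ when $x$ is given.

\section{Main results}\label{sec:main}

We first give lower bounds, inside the interval and then at its edges. We then show that they are attained.

\subsection{Within the interval $[0,1]$}

\begin{prop}\label{prop:1}
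Under $(A1)$,
\[
\M_{n,q}(\F^\circ)\gtrsim R_1+R_2\qquad\text{and}\qquad\M_{n,q}(\F^\circ)\gtrapprox R_3(s)+R_3(9).
\]
\end{prop}

The term $R_1$ is the unrestricted minimax rate. The term $R_2$ comes from densities close to the uniform one. The term $R_3(s)$ comes from many bumps, each of mass about $1/q$. The term $R_3(9)=n^{-4/5}q^{-1}$ comes from one zero of order four.

\subsection{The edges of the interval $[0,1]$}

At an edge, a density can vanish to an odd order. A zero of order three gives the following bound.

\begin{prop}\label{prop:2}
Under $(A1)$, $\ \M_{n,q}(\F)\gtrapprox R_3(7)=n^{-4/5}q^{-19/20}$.
\end{prop}

\subsection{$MISE$ of the best recursive estimator}

From now on we put
\begin{equation}\label{eq:sigma}
\sigma=\min(s,7)\ \text{ if }\G=\F,\qquad\sigma=\min(s,9)\ \text{ if }\G=\F^\circ,
\end{equation}
and $R(n,q)=R_1+R_2+R_3(\sigma)$.

\begin{prop}\label{prop:3}
Let $(A1)$ hold.
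\begin{enumerate}
\item There is a scheme satisfying $(A2)$ and $(A3)$, with $\gamma_k=1/k$, such that
\[
\sup_{f\in\G}\E_f\|f_n-f\|_2^2\lessapprox R(n,q).
\]
Its increments are mixtures of the Bernstein densities $T_m(y,\cdot)$.
\item Let $\alpha\in[0,1]$. If $Z_k$ may use the last $\lceil k^\alpha\rceil$ observations, then a single scheme with $\gamma_k=1/k$ has risk $\lessapprox R(n,\lceil n^\alpha\rceil)$ for all large $n$.
\end{enumerate}
\end{prop}

Since $\beta$ is increasing and $\F^\circ\subset\F$, the three propositions give the main result.

\begin{theor}[Minimax rate]\label{th:1}
Let $(A1)$ hold, let $\G$ be $\F$ or $\F^\circ$, and define $\sigma$ by \eqref{eq:sigma}. Then, up to powers of $\log n$ and uniformly in $1\le q\le n$,
\[
\M_{n,q}(\G)\approx n^{-\frac{2s}{2s+1}}+\left(n^{2s+2}q^{s-2}\right)^{-\frac2{4s+7}}+n^{-\frac45}q^{-\frac{6\sigma-4}{5\sigma+5}}.
\]
\end{theor}

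Comparing the last two terms with the first gives the shortest sufficient window.

\begin{coro}\label{cor:1}
Let $(A1)$ hold and let $q=\lceil n^\alpha\rceil$ with $\alpha\in[0,1]$. Then $\M_{n,q}(\G)\approx n^{-2s/(2s+1)}$ if and only if
\[
\alpha\ge\alpha^*=\frac1{2s+1}\max\left\{1,\ \frac{(s-2)(\sigma+1)}{3\sigma-2}\right\}.
\]
\end{coro}

\begin{rem}
For $2<s<4$ all three terms matter. The third dominates up to
$\alpha=2(s-2)(s+1)/(7s^2+18s-4)$, the second from there to $1/(2s+1)$, and the first afterwards. For $s\ge4$ the second term can be omitted. For $s>7$ and $0<\alpha<\alpha^*(\F)$, the risk on $\F$ exceeds the risk on $\F^\circ$ by a power of $n$.
\end{rem}

\subsection{Consequences for some classical Bernstein density estimators}

For $s=4$, the smoothness considered by \citet{SJ19}, Theorem~\ref{th:1} reads
\[
\M_{n,q}(\F)\approx(nq)^{-4/5}+n^{-8/9}.
\]
Vitale's increments are therefore optimal up to logarithmic factors as long as $q$ is at most a power of $\log n$. One could instead use as an increment Leblanc's estimator, truncated and renormalised, or the normalised estimator of \citet{IK14}, computed from the last $\lceil n^\alpha\rceil$ observations. If $\alpha<1/9$, neither choice retains the rate $n^{-8/9}$ uniformly over $\F$, and no other choice does.

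\section{Applications}\label{sec:app}

\subsection{Choice of the window}

Table~\ref{tab:1} evaluates Corollary~\ref{cor:1}. Beyond $s=4$, a smoother class requires a longer window.

\begin{table}[ht]
\centering
\begin{tabular}{c|cccccc}
$s$&$3$&$4$&$5$&$7$&$9$&$s\to\infty$\\\hline
$\F$&$1/7$&$1/9$&$18/143$&$8/57$&$56/361$&$4/19$\\
$\F^\circ$&$1/7$&$1/9$&$18/143$&$8/57$&$14/95$&$1/5$
\end{tabular}
\caption{The critical exponent $\alpha^*$.}\label{tab:1}
\end{table}

\subsection{Averages of density estimates}

The lower bounds use only that the estimator is a sum of at most $n+1$ nonnegative terms, each depending on a fixed set of at most $q$ observations. They are bounds on Bayes risks, so the sets may also be drawn at random, independently of the data. They thus apply to the average of up to $n$ density estimates fitted to subsamples of size $q$.

In particular, split the sample into groups of size $q$, let each group report a density, and average the reports. Averages of the increments built in Section~\ref{sec:upper} attain the upper bound in this setting too. The minimax risk of this procedure is therefore also $\approx R(n,q)$.

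\section{Conclusion}\label{sec:conc}

We have found the exponents of the minimax $MISE$ for Robbins--Monro schemes whose increments are densities computed from $q$ observations, over large H\"older balls of order $s>2$. The answer changes form at $s=4$ and $s=7$ on the interval, and at $s=4$ and $s=9$ in the periodic case. The powers of $\log n$ are not determined. Our estimator uses $s$ and $L$, and we make no claim about the cost of computing its increments.

\appendix
\section{Proofs}\label{sec:proofs}

We use the inequalities of Bernstein and Efron--Stein \citep[see][]{BLM13} and the following elementary facts.

\begin{lem}\label{lem:tech}
Let $\|\varphi\|_{C^s}\lesssim1$, $x\in[0,1]$, $0<t\le1$ and $b>0$.
\begin{enumerate}
\item[(i)] For $k\le2$, $\ t^k\sup_{I_t}|\varphi^{(k)}|\lesssim t^s+t^{-1}\sup_{I}|\int_I\varphi|$, where $I$ ranges over the subintervals of $I_t$.
\item[(ii)] Let $k\le2$, and let $A$ be a linear functional with $|A(\psi)|\le b\sup_{I_t}|\psi^{(k)}|$ for all $\psi\in C^2$. There is a function $w$, supported in $I_t$ and independent of $\varphi$, with $|w|\lesssim bt^{-k-1}$ and $|\int w\varphi-A(\varphi)|\lesssim bt^{s-k}$.
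\item[(iii)] For an integer $1\le k<\sigma\le s$, the set $\{|\varphi^{(k)}|\ge b\}$ is covered by $\lesssim b^{-1/(\sigma-k)}$ intervals on which $|\varphi^{(k)}|\ge b/2$. In each of them, the set $\{|\varphi|\le\rho\}$ has measure $\lesssim(\rho/b)^{1/k}$ for every $\rho>0$.
\end{enumerate}
\end{lem}

\begin{proof}
On $I_t$, the $k$th derivative of $\varphi$ is within $Ct^{s-k}$ of that of its Taylor polynomial of degree $s_0$. Part (i) follows from the equivalence of norms on polynomials of this degree. For (ii), let $\Pi$ be the orthogonal projection of $L^2(I_t)$ onto these polynomials, and define $w$ by $\int w\varphi=A(\Pi\varphi)$. The $k$th derivative of the kernel of $\Pi$ is $O(t^{-k-1})$, and $\Pi$ fixes the Taylor polynomial. This gives both bounds.

In (iii) the set is empty unless $b\lesssim1$. Cut $[0,1]$ into intervals of length $\asymp b^{1/(\sigma-k)}$ on each of which $\varphi^{(k)}$ is within $b/4$ of a polynomial $Q$ of bounded degree. Take the components of the sets $\{|Q|\ge3b/4\}$. The last assertion is the classical sublevel set estimate \citep[see][]{CCW99}.
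\end{proof}

We have $\beta(s)\ge(2s-4)/(2s+1)$, $\beta(9)>\beta(7)=19/20$ and $4/19>1/5$. Hence
\begin{equation}\label{eq:largeq}
R_2\lesssim R_1\ \text{ if }q\gtrsim n^{1/(2s+1)},\qquad
R_3(s)+R_3(7)+R_3(9)\lesssim R_1\ \text{ if }q\gtrsim n^{4/19}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:1} and Proposition~\ref{prop:2}}

The bound $R_1$ holds for all estimators \citep{BH79}. Its usual proof perturbs the uniform density by smooth interior bumps, so it applies to $\F^\circ$.

Fix $x$. Unrolling \eqref{eq:rec} gives $f_n(x)=\sum_{k=0}^nY_k$, where $Y_k\ge0$ depends on $(X_i)_{i\in S_k}$ and $|S_k|\le q$. For an interval $B$, let $\nu_k=\sum_{i\in S_k}\mathbb{I}_B(X_i)$. The covariance of $f_n(x)$ with $\sum_{i\le n}\mathbb{I}_B(X_i)$ equals $\sum_k\operatorname{Cov}(Y_k,\nu_k)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cov}
\sum_k\E_f[Y_k\nu_k]\le qP_f(B)\,\E_ff_n(x)+\left(nP_f(B)\Var_ff_n(x)\right)^{1/2}.
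\end{equation}
In each case below, a small bias forces the left side to be large for a short interval $B$.

\subsubsection*{The term $R_2$}

By \eqref{eq:largeq} we may assume $q\le n^{1/(2s+1)}$, which is equivalent to $R_2^{1/2}\le q^{-s}$. Let
\[
H=c\,\big(R_2^{1/2}/q\big)^{1/(s+1)}
\]
with a small constant $c$, so that $qH\le c$. Take a smooth $\chi$ supported in $(-1/2,1/2)$, with $0\le\chi\le1$ and $\chi=1$ on $[-1/4,1/4]$. Place $\lfloor1/H\rfloor$ disjoint cells of length $H$ in $[0,1]$, with centres $y_i$. For $j=0,1,2$, let $\varphi_{ij}(y)=u^j\chi(u)$, where $u=(y-y_i)/H$. The densities
\[
f_\vartheta=1+H^s\sum_{i,j}\vartheta_{ij}\Big(\varphi_{ij}-\int\varphi_{ij}\Big),\qquad|\vartheta_{ij}|\le1,
\]
belong to $\F^\circ$ and take values in $[1/2,2]$. Let the $\vartheta_{ij}$ be independent with density $\cos^2(\pi t/2)$ on $[-1,1]$.

Let $x$ lie in the middle half of cell $i$, and let $\varepsilon^2$ be the Bayes mean squared error at $x$. It suffices to show that $\varepsilon^2\gtrsim R_2$. We may therefore assume $\varepsilon\le qH^{s+1}$. Define
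\[
K_\vartheta(y)=\sum_k\sum_{l\in S_k}\E_\vartheta[Y_k\mid X_l=y]\ge0,
\]
and let $K$ be its prior mean. Since $\int K_\vartheta f_\vartheta\le q\E_\vartheta f_n(x)$, we have $\int K\lesssim q$.

The bias at $x$ is a polynomial in $\vartheta$. Its derivative in $\vartheta_{ij}$ is $H^s(\int K_\vartheta\psi-\psi(x))$, where $\psi=\varphi_{ij}-\int\varphi_{ij}$. The prior density vanishes at $\pm1$ and has finite Fisher information. Integration by parts thus gives
\[
\Big|\int K\psi-\psi(x)\Big|\lesssim\varepsilon H^{-s}\le qH .
\]
Apply this to $\varphi_{i0}$ and to $\varphi_{i0}(y)(y-x)^2/H^2$, which is a combination of the $\varphi_{ij}$ with bounded coefficients. For small $c$ we obtain
\[
\int K\varphi_{i0}\ge\frac12,\qquad\int K(y)\varphi_{i0}(y)(y-x)^2dy\lesssim qH^3 .
\]
Hence $\int_BK\ge1/4$ for $B=I_h$, where $h=C(qH^3)^{1/2}$ and $C$ does not depend on $c$.

The left side of \eqref{eq:cov} equals $\int_BK_\vartheta f_\vartheta$. Averaging over the prior gives $1\lesssim qh+(nh)^{1/2}\varepsilon$. Since $qh\le Cc^{3/2}$, a small $c$ yields $\varepsilon^2\gtrsim(nh)^{-1}\asymp R_2$.

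\subsubsection*{The terms $R_3$}

By \eqref{eq:largeq} we may assume $q\le n^{4/19}$.

\begin{lem}\label{lem:zero}
Let $\rho,r\in(0,1]$ satisfy $\rho r=1/(q\ell^3)$. Let $g_*$ and $g_z$, $z\in[0,1]$, be densities bounded by a constant, where $g_z$ is a polynomial in $z$ of degree at most four. Suppose that there are points $x_z\in[0,1]$ such that, uniformly in $z$,
\begin{enumerate}
\item[(a)] $g_z(x_z)=0$, and $g_*(y)\asymp\rho$ for $y\in[0,1]$ with $|y-x_z|\le r$;
\item[(b)] $c\,\ell^{-2}\min\{1,(y-x_z)^2/r^2\}\,g_*(y)\le g_z(y)\le(1+C/\ell)\,g_*(y)$ for all $y$;
\item[(c)] $q\int(g_z-g_*)^2/g_*\lesssim\ell^{-2}$.
\end{enumerate}
Consider the prior that chooses $g_*$ with probability $1/2$, and otherwise $g_{z,t}=(1-t)g_z+tg_*$ with $(z,t)$ uniform on $[0,1]^2$. At each point $x_z$, the Bayes mean squared error of $f_n$ is $\gtrapprox\rho^2(n/q)^{-4/5}$.
\end{lem}

\begin{proof}
Fix $x=x_\zeta$. Let $\varepsilon^2$ be $n^{-4}$ plus the Bayes error at $x$. Since $\rho\ge1/n$, it suffices to prove the bound for $\varepsilon^2$. We may assume $\varepsilon\le\rho\ell^{-10}$. Write $\E_*$ and $\E_\zeta$ for expectations under $g_*$ and $g_\zeta$. The $Y_k$ are nonnegative, so
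\begin{equation}\label{eq:L2}
\sum_k(\E_*Y_k^2)^{1/2}\le\big((n+1)\E_*f_n(x)^2\big)^{1/2}\lesssim\sqrt n .
\end{equation}

\emph{Step 1: the bias is small when the zero is exactly at $x$.}
The mean of $f_n(x)$ under $g_{z,t}$ is the polynomial
\[
\mu(z,t)=\sum_k\E_*\Big[Y_k\prod_{i\in S_k}\frac{g_{z,t}}{g_*}(X_i)\Big].
\]
By polynomial interpolation, (c) extends to complex parameters. Thus $\E_*|g_{z,t}/g_*|^2\le1+C/q$ for $|z|,|t|\le4$. By \eqref{eq:L2}, the bias $b(z,t)=\mu(z,t)-g_{z,t}(x)$ is $O(\sqrt n)$ on this polydisc.

Truncate the Taylor series of $b$ at degree $d=\lceil C\ell\rceil$ in each variable. By Cauchy's estimates, this changes $b$ and $\partial_tb$ by at most $n^{-2}$ on $[0,1]^2$. A polynomial $Q$ of these degrees satisfies $\|Q\|_\infty\le(d+1)^2\|Q\|_2$ on the square, by its Legendre expansion. It also satisfies Markov's inequality $\|\partial_tQ\|_\infty\le2d^2\|Q\|_\infty$. Since $\|b\|_2\lesssim\varepsilon$, we get $|b|+|\partial_tb|\lesssim\ell^4\varepsilon$ on the square. By (a),
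\begin{equation}\label{eq:step1}
\E_\zeta f_n(x)\lesssim\ell^4\varepsilon,\qquad\partial_t\mu(\zeta,0)\gtrsim\rho .
\end{equation}

\emph{Step 2: the derivative comes from observations close to $x$.}
Put $\xi=g_\zeta/g_*$. Then
\begin{equation}\label{eq:der}
\partial_t\mu(\zeta,0)=\sum_k\sum_{i\in S_k}\E_*\Big[Y_k(1-\xi(X_i))\prod_{j\in S_k\setminus\{i\}}\xi(X_j)\Big].
\end{equation}
For $p=\lceil\ell\rceil$, (b) gives $\xi^p\le1+p(\xi-1)+Cp^2(\xi-1)^2$. By (c), every product $\Xi$ of at most $q$ distinct factors $\xi(X_j)$ therefore satisfies
\begin{equation}\label{eq:LR}
\E_*\Xi^p\lesssim1 .
\end{equation}
Let $h=\ell^4r(\varepsilon/\rho)^{1/2}\le r/\ell$ and $B=I_h$. The part of \eqref{eq:der} with $X_i\notin B$ equals $\sum_k\E_\zeta[Y_k\Phi_k]$, where
\[
\Phi_k=\sum_{i\in S_k}\phi(X_i),\qquad\phi=(1/\xi-1)\mathbb{I}_{B^c}.
\]
Put $D=\ell^2r^2/h^2\in[1,n^2]$. Conditions (a)--(c) give
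\[
|\phi|\lesssim D,\qquad q\E_\zeta\phi^2\lesssim D,\qquad q|\E_\zeta\phi|=q\Big|\int_B(g_*-g_\zeta)\Big|\lesssim1 .
\]
By Bernstein's inequality, the event $\Omega_k=\{\Phi_k>CD\ell\}$ has probability at most $n^{-24}$ under $g_\zeta$ if $C$ is large. With $\Xi=\prod_{j\in S_k}\xi(X_j)$, two applications of the Cauchy--Schwarz inequality give
\[
\E_\zeta[Y_k\Phi_k\mathbb{I}_{\Omega_k}]\lesssim qD\,(\E_*Y_k^2)^{1/2}(\E_*\Xi^3)^{1/4}n^{-6}.
\]
By \eqref{eq:L2}, \eqref{eq:step1} and \eqref{eq:LR}, this part of \eqref{eq:der} is at most $C(D\ell^5\varepsilon+n^{-2})\lesssim\rho/\ell$.

The part with $X_i\in B$ is therefore $\gtrsim\rho$. In it we have $1-\xi\le1$. By \eqref{eq:L2} and \eqref{eq:LR}, the events on which the product over $j$ exceeds $e^{20}$ contribute $O(n^{-8})$ in total. Hence $\sum_k\E_*[Y_k\nu_k]\gtrsim\rho$.

\emph{Step 3: the variance is large.}
Under $g_*$, the interval $B$ has probability $\lesssim\rho h=o(1/q)$, and $\E_*f_n(x)\lesssim\rho$. So \eqref{eq:cov} gives $\varepsilon^2\gtrsim\rho/(nh)$. Substituting $h$, we obtain $(\varepsilon/\rho)^{5/2}\gtrsim\ell^{-4}(n\rho r)^{-1}$, which proves the lemma.
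\end{proof}

We apply the lemma to three families. For $k\in\{2,3,4\}$ and $b=(1+z)r/\ell$, put
\[
Q_*(y)=y^k+r^k,\qquad Q_z(y)=y^k-kb^{k-1}y+(k-1)b^k,
\]
with $y\ge0$ if $k=3$. For $k=2,3,4$, the polynomial $Q_z$ equals $(y-b)^2$ times $1$, $y+2b$ and $y^2+2by+3b^2$ respectively. Consequently
\begin{equation}\label{eq:Q}
\begin{gathered}
Q_*\asymp(|y|+r)^k,\qquad|Q_z-Q_*|\lesssim r^{k-1}(|y|+r),\\
c\,\ell^{-2}\min\{1,(y-b)^2/r^2\}\le Q_z/Q_*\le1+C/\ell .
\end{gathered}
\end{equation}
Fix a smooth $\omega$ supported in $(-3,3)$, with $0\le\omega\le1$ and $\omega=1$ on $[-2,2]$. Fix also a smooth density $\omega_0$ supported in $(3/4,1)$. A \emph{piece} is a function $\kappa Q(y-y_0)\,\omega((y-y_0)/W)$ on $[0,1]$, where $Q=(1-t)Q_z+tQ_*$. We use the following choices, with $r$ determined by $\rho r=1/(q\ell^3)$.
\begin{center}
\begin{tabular}{l|ccccc}
&$k$&$y_0$&$W$&$\kappa$&$\rho$\\\hline
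edge&$3$&$0$&$1/20$&$1$&$r^3$\\
interior&$4$&$1/4$&$1/20$&$1$&$r^4$\\
bumps&$2$&each of $6r,12r,\ldots\le1/2$&$r$&$r^{s-2}$&$r^s$
\end{tabular}
\end{center}
In each case the pieces have disjoint supports and total mass at most $1/2$. We complete their sum to a density by adding a multiple of $\omega_0$. For $L\ge L_0(s)$ these densities lie in $\F$, and in $\F^\circ$ in the last two cases.

Draw the pieces independently from the prior of Lemma~\ref{lem:zero}, and condition on all but one. Let $g_z$ and $g_*$ be the densities obtained when the remaining piece uses $Q_z$ and $Q_*$, and let $x_z=y_0+b$. By \eqref{eq:Q}, their coefficients of $\omega_0$ differ by $O(r^2)$, $O(r^3)$ and $O(r^{s+1})$ in the three cases. Each of these is $O((\rho r)^{1/2})$. The piece contributes $O(r^4\ell)$, $O(r^5)$ and $O(r^{s+1})$ to $\int(g_z-g_*)^2/g_*$. Each of these is $O(\rho r\ell)$. Thus (a)--(c) hold.

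The points $x_z$ of one piece fill an interval of length $r/\ell$. Each piece therefore contributes $\gtrapprox r\rho^2(n/q)^{-4/5}$ to the Bayes $MISE$. For the edge this is $\approx n^{-4/5}q^{-19/20}$, and for the interior zero it is $\approx n^{-4/5}q^{-1}$. The $\asymp1/r$ bumps together give $\gtrapprox q^{-2s/(s+1)}(n/q)^{-4/5}=R_3(s)$. Both propositions follow.\qed

\subsection{Proof of Proposition~\ref{prop:3}}\label{sec:upper}

If $q<\ell^6$, take $Z_k=T_m(X_k,\cdot)$ with $m\asymp n^{2/5}$. The bias is $O(1/m)$ and the integrated variance is $O(m^{1/2}/n)$, so the risk is $\lesssim n^{-4/5}\lessapprox R(n,q)$. By \eqref{eq:largeq}, a window longer than $n^{4/19}$ can be shortened. We therefore assume $\ell^6\le q\le n^{4/19}$.

For a large constant $C_1$, fixed in Step 6, put
\[
q_1=\lfloor q/(C_1\ell^3)\rfloor,\qquad\eta=\ell^2/q_1,\qquad N=n\eta,\qquad\delta=\ell^{-1/2},\qquad p=\lceil10\ell\rceil .
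\]
Then $\eta\to0$, $\eta\approx1/q$ and $N\ge\eta^{-15/4}$. We use $p+2$ independent subsamples of size $q_1$: a pilot, a main subsample, and auxiliary subsamples numbered $0,\ldots,p-1$. From them we build a function $Z\ge0$ such that
\begin{equation}\label{eq:goal}
\|\E Z-f\|_2^2+\frac1N\int\Var Z\lessapprox R(n,q),\qquad\int Z\le M_0:=C_2\ell .
\end{equation}
For random variables, $\|\cdot\|_p$ denotes the $L^p$ norm.

\subsubsection*{Step 1: the pilot and the local scales}

Let $\widehat P$ be the empirical measure of the pilot. Apply Bernstein's inequality to the intervals between the quantiles of $f$ of orders $j/q_1$. With probability at least $1-n^{-8}$, it gives $|\widehat P(I)^{1/2}-P_f(I)^{1/2}|\le C\delta\sqrt\eta$ for all intervals $I$.

Fix a sequence that is dense in $\G$ for the uniform norm. Let $g$ be its first member satisfying these inequalities with $2C$ in place of $C$, or its first member if there is none. On the event above,
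\begin{equation}\label{eq:pilot}
|P_f(I)-P_g(I)|\lesssim\delta\big(\sqrt{\eta P_g(I)}+\eta\big)\quad\text{for all intervals }I .
\end{equation}
Until Step 6 we condition on the pilot and assume \eqref{eq:pilot}. The construction depends on $g$ but not on $f$.

Fix $x$, and let $\Delta=\min(x,1-x)$. We set $Z(x)=0$ if $\Delta<1/n$. Otherwise put
\[
G(v)=\sum_{0\le k<\sigma}|g^{(k)}(x)|v^k+v^\sigma,
\]
so that $g\lesssim G(v)$ on $I_v$. Define $r$, $\rho$, $a_k$ and $\tau$ by
\[
rG(r)=\eta,\qquad\rho=G(r),\qquad a_k=|g^{(k)}(x)|r^k/\rho,\qquad\tau=r^\sigma/\rho=r^{\sigma+1}/\eta .
\]
Then $\sum_ka_k+\tau=1$, $\ \eta\lesssim r\le\eta^{1/(\sigma+1)}$ and $\eta\le\rho\lesssim1$. By \eqref{eq:pilot} and Lemma~\ref{lem:tech}(i),
\begin{equation}\label{eq:local}
|f^{(k)}|+|g^{(k)}|\lesssim\rho r^{-k}\quad\text{on }I_r,\qquad k=0,1,2 .
\end{equation}
Call $x$ \emph{regular} if $a_0\ge1-c_0$, and \emph{critical} otherwise. The small constant $c_0$ is fixed in Step 3.

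\subsubsection*{Step 2: a correction that preserves the sign}

For $h\le\min(\Delta,r)$ define
\[
A_0(\varphi)=\frac1{2h}\int_{-h}^h\varphi(x+y)\,dy,\qquad
A_1(\varphi)=\frac1{2h}\int_{-h}^h\operatorname{sign}(y)\varphi(x+y)\,dy,
\]
and $A_2(\varphi)=A_0(\varphi)-\varphi(x)$. Then $|A_k(\varphi)|\le h^k\sup_{I_h}|\varphi^{(k)}|$. Let $\bar A_0$ and $\bar A_1$ be the empirical versions of $A_0(f)$ and $A_1(f)$ from the main subsample. They are unbiased, and $|\bar A_1|\le\bar A_0$.

Let $V$ be a statistic of the auxiliary subsamples, and let $[V]$ be its projection on $[-1,1]$. For $j\in\{0,1\}$, consider
\begin{equation}\label{eq:Z}
Z(x)=\bar A_0+[V]\bar A_j\in[0,2\bar A_0].
\end{equation}
If $\|V\|_p\le1/2$, then $|\E[V]-\E V|\le\E|V|^p\le n^{-6}$, where $\E[V]$ is the mean of the projection. Also $\E\bar A_0^2\lesssim\rho^2+\rho/(q_1h)\lesssim\rho\eta/h$. Hence
\begin{equation}\label{eq:bv}
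\E Z(x)-f(x)=A_2(f)+A_j(f)\,\E V+O(n^{-6}),\qquad\frac{\Var Z(x)}N\lesssim\frac\rho{nh}.
\end{equation}
We thus need a small statistic $V$ whose mean is close to $-A_2(f)/A_j(f)$.

For $h\le t\le r$, take the function $w$ that Lemma~\ref{lem:tech}(ii) associates with $A_k$ on $I_t$. Let $\widehat A_{k,t}$ be its empirical mean over an auxiliary subsample. A superscript will indicate the subsample. Bernstein's inequality bounds the $L^p$ deviation of this mean by $C\|w\|_\infty(\sqrt{pP_f(I_t)/q_1}+p/q_1)$. Therefore
\begin{equation}\label{eq:Ahat}
|\E\widehat A_{k,t}-A_k(f)|\lesssim h^kt^{s-k},\qquad
\|\widehat A_{k,t}-\E\widehat A_{k,t}\|_p\lesssim\delta\rho\Big(\frac ht\Big)^k\frac rt .
\end{equation}

\subsubsection*{Step 3: regular points}

In this step the implied constants do not depend on $c_0$, and $n$ is so large that $\delta\le c_0$. On $I_r$ we have $|g-\rho|\lesssim c_0\rho$. Applying \eqref{eq:pilot} and Lemma~\ref{lem:tech}(i) to $f-\rho$ gives
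\begin{equation}\label{eq:flat}
|f-\rho|+r^2|f''|\lesssim c_0\rho\quad\text{on }I_r .
\end{equation}
Define $h_0$ by $(nh_0)^{-1}=\max(R_1,R_2)$. Then
\[
h_0^{2s}\le R_1,\qquad h_0^4(h_0^2/q)^{2(s-2)/3}\le R_2 .
\]
Take $h=\min(\rho h_0,\Delta)$. We claim that $Z(x)$ can be chosen so that
\begin{equation}\label{eq:reg}
(\E Z(x)-f(x))^2+\frac{\Var Z(x)}N\lessapprox R_1+R_2+\frac1{n\Delta}.
\end{equation}

\emph{The case $h\ge r$.} Apply Lemma~\ref{lem:tech}(ii) to $\varphi\mapsto\varphi(x)$ on $I_h$. Let $Z(x)$ be the positive part of the empirical mean of $w$ over the main subsample. Since $f$ is Lipschitz and $h=o(\rho)$, we have $f\asymp\rho$ on $I_h$. The empirical mean has expectation $f(x)+O(h^s)\ge\rho/2$. Its variance is $\lesssim\rho/(q_1h)$ and its $L^p$ deviation is $\lesssim\delta\rho$. Taking the positive part changes the expectation by $O(n^{-6})$ and does not increase the variance. This proves \eqref{eq:reg}.

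\emph{The case $h<r$.} We use \eqref{eq:Z} with $\bar A_j=\bar A_0$. Let $J$ be the largest integer with $8^J\le(r/h)^2$, and let $t_j=2^{-j}r$. Then $t_J\asymp(h^2r)^{1/3}$ and $t_J\ge h$. For $1\le j\le J$, set
\begin{align*}
\widehat u_0&=1-\widehat A_{0,t_0}/\rho,&\widehat u_j&=(\widehat A_{0,t_{j-1}}-\widehat A_{0,t_j})/\rho,\\
\widehat d_0&=\widehat A_{2,t_0}/\rho,&\widehat d_j&=(\widehat A_{2,t_j}-\widehat A_{2,t_{j-1}})/\rho .
\end{align*}
Denote their means by $u_j$ and $d_j$. Put $U=1-A_0(f)/\rho$, $\ u_{J+1}=U-\sum_{j\le J}u_j$ and $\kappa=r^s/\rho\le c_0$. By \eqref{eq:Ahat} and \eqref{eq:flat},
\begin{gather*}
|u_0|\lesssim c_0,\qquad|u_j|\lesssim\kappa2^{-js}\ \ (j\ge1),\qquad|d_j|\lesssim(h/r)^22^{-j(s-2)},\\
\|\widehat u_j\|_p\lesssim c_02^j,\qquad\|\widehat d_j\|_p\lesssim c_08^{j-J}.
\end{gather*}
For $0\le i\le J$, estimate $(1-U)^{-1}$ by
\[
W_i=\sum_{k=0}^{p-1}\ \sum_{j_1+\cdots+j_k\le i}\widehat u_{j_1}^{(1)}\cdots\widehat u_{j_k}^{(k)},
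\qquad\text{and put}\qquad V=-\sum_{j=0}^J\widehat d_j^{(0)}W_{J-j}.
\]
The indices $j_1,\ldots,j_k$ are nonnegative, and the term $k=0$ equals one. The factors of each product are independent. For small $c_0$ we obtain
\[
\|W_i\|_p\le4^i\sum_k\Big(\sum_j4^{-j}\|\widehat u_j\|_p\Big)^k\le2\cdot4^i,\qquad
\|V\|_p\le Cc_0\sum_{j\le J}2^{j-J}\le\frac12 .
\]

Let $b=\sum_{j=1}^{J+1}2^{j(s-1)}|u_j|\lesssim\kappa$, and take $c_0$ so small that $|u_0|+b\le1/2$. Expand $(1-U)^{-1}=\sum_k(\sum_ju_j)^k$. Every term missing from $\E W_i$ has $k\ge p$ or $j_1+\cdots+j_k>i$. Therefore
\[
|\E W_i-(1-U)^{-1}|\le2^{1-p}+2^{-i(s-1)}\sum_k\big((|u_0|+b)^k-|u_0|^k\big)\lesssim n^{-6}+\kappa2^{-i(s-1)}.
\]
We have $A_0(f)=\rho(1-U)$ and $\rho\sum_jd_j=A_2(f)+O(h^2t_J^{s-2})$. So the bias in \eqref{eq:bv} is at most a constant times
\[
h^2t_J^{s-2}+\rho\kappa\frac{h^2}{r^2}\sum_{j\le J}2^{-j(s-2)}2^{-(J-j)(s-1)}+n^{-6}\lesssim h^2t_J^{s-2}+n^{-6}.
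\]
Finally $h\lesssim h_0$ and $t_J^3\lesssim h^2r\lesssim h_0^2\eta$. This proves \eqref{eq:reg}. The constant $c_0$ is now fixed.

\subsubsection*{Step 4: critical points}

Here the pilot need not determine the value of $f$, but it may determine the slope. Define
\[
\lambda=\min\Big\{\tau^{-2/(2\sigma-1)},\ \min_{3\le k<\sigma}a_k^{-1/(k-2)}\Big\}\ge1,\qquad
\theta=\min\{1,(a_1\sqrt\lambda)^{-3}\}.
\]
Criticality gives $c_0\rho\le G(r)-g(x)\lesssim r$. Hence $r\gtrsim\eta^{1/2}$ and $\tau\gtrsim r^{\sigma-1}$. It follows that $\lambda r\lesssim r^{1/(2\sigma-1)}\to0$ and $\lambda\lesssim\eta^{-(\sigma-1)/(2\sigma-1)}$. Since $N\ge\eta^{-15/4}$,
\begin{equation}\label{eq:budget}
N^{-1/5}\lambda^{3/2}\lesssim\eta^{3/(8\sigma-4)}\to0 .
\end{equation}
The definition of $\lambda$ gives $G(\lambda r)\lesssim\rho\lambda^2$, and so $P_g(I_{\lambda r})\lesssim\eta\lambda^3$. By \eqref{eq:pilot} and Lemma~\ref{lem:tech}(i),
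\begin{equation}\label{eq:slope}
\sup_{I_{\lambda r}}|f'-g'|\lesssim(\lambda r)^{\sigma-1}+\frac{\eta\lambda^{3/2}}{(\lambda r)^2}\lesssim\frac{\rho}{r\sqrt\lambda}.
\end{equation}

Take $h=\min(\Delta,\ rN^{-1/5}\theta^{-2/5})$, which is $o(r)$ by \eqref{eq:budget}. We use \eqref{eq:Z} with $j=1$, and we claim that the bias can be made $\lesssim\theta\rho(h/r)^2+n^{-6}$. If $a_1\sqrt\lambda\le1$, take $V=0$. The claim then follows from \eqref{eq:local}.

Suppose that $a_1\sqrt\lambda>1$. Then $(h/r)a_1^{-3}\le N^{-1/5}\lambda^{3/2}\to0$. Since $A_1(g)=hg'(x)/2+O(\rho h^2/r^2)$, this implies $|A_1(g)|\asymp a_1\rho h/r$. Put
\[
U=1-\frac{A_1(f)}{A_1(g)},\qquad\widehat U=1-\frac{\widehat A_{1,r}}{A_1(g)},\qquad
V=-\frac{\widehat A_{2,r}^{(0)}}{A_1(g)}\Big(1+\widehat U^{(1)}+\widehat U^{(1)}\widehat U^{(2)}\Big).
\]
By \eqref{eq:local} and \eqref{eq:Ahat}, $\|\widehat U\|_p\lesssim1/a_1$ and $\|V\|_p\lesssim(h/r)a_1^{-3}\to0$.

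By \eqref{eq:slope}, $|U|^3\lesssim\theta$. We also have $\tau\le\lambda^{-3/2}$, so $\tau\le\tau/a_1\le\theta$. Thus \eqref{eq:Ahat} gives
\[
|\E\widehat U-U|\lesssim\theta,\qquad|\E\widehat A_{2,r}-A_2(f)|\lesssim\theta\rho(h/r)^2 .
\]
The identity $(1-U)(1+U+U^2)=1-U^3$ now yields
\[
A_2(f)+A_1(f)\E V=A_2(f)U^3+O\big(\theta\rho(h/r)^2\big)=O\big(\theta\rho(h/r)^2\big).
\]
This proves the claim. Since $\rho^2=\eta^{2\sigma/(\sigma+1)}\tau^{-2/(\sigma+1)}$, we conclude from \eqref{eq:bv} that
\begin{equation}\label{eq:crit}
(\E Z(x)-f(x))^2+\frac{\Var Z(x)}N\lesssim\frac{\rho^2\theta^{2/5}}{N^{4/5}}+\frac1{n\Delta}
=n^{-4/5}\eta^{\beta(\sigma)}\,\frac{\theta^{2/5}}{\tau^{2/(\sigma+1)}}+\frac1{n\Delta}.
\end{equation}

\subsubsection*{Step 5: the size of the critical set}

The values $7$ and $9$ enter the upper bound only through the next lemma.

\begin{lem}\label{lem:int}
Let $g\in\G$, let $\sigma$ be given by \eqref{eq:sigma}, and let $\mathcal C$ be the set of critical points. Then
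\[
\int_{\mathcal C}\tau^{-2/(\sigma+1)}\theta^{2/5}\,dx\lesssim\ell^2 .
\]
\end{lem}

\begin{proof}
If $\sigma>7$, then $g$ has a nonnegative periodic extension of class $C^s$. Let $j$ be $1$ or $3$. Apply Taylor's formula at $x\pm yr$, with the sign that makes the term of order $j$ negative. This gives
\begin{equation}\label{eq:odd}
a_jy^j\lesssim\sum_{k\ne j}a_ky^k+\tau y^\sigma,\qquad y\ge1 .
\end{equation}

We first show that every critical point satisfies one of the following:
\begin{enumerate}
\item[(a)] $\lambda\gtrsim\tau^{-2/(2\sigma-1)}$;
\item[(b)] $a_k\gtrsim\lambda^{2-k}$ for an integer $k$ with $3\le k<\sigma\le2k+1$.
\end{enumerate}
This follows from the definition of $\lambda$, except when $\sigma>7$ and $\lambda=1/a_3$. In that case use \eqref{eq:odd} with $j=3$ and $y$ a large constant multiple of $\lambda$. The terms with $k\le2$ are absorbed by the left side. Hence either $a_k\lambda^{k-2}\gtrsim1$ for some $k\ge4$, which is (b), or $\tau\lambda^{\sigma-2}\gtrsim1$, which implies (a).

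Next, there is a constant $\lambda_0$ such that every critical point with $\lambda>\lambda_0$ satisfies one of the following:
\begin{enumerate}
\item[(c)] $a_2\gtrsim1$;
\item[(d)] $a_1\gtrsim1$ and $\sigma\le7$.
\end{enumerate}
Indeed, $\tau$ and the $a_k$ with $k\ge3$ are at most $1/\lambda$. So $a_1+a_2\ge c_0/2$ if $\lambda_0$ is large. If $\sigma>7$ and $a_1\ge c_0/4$, then \eqref{eq:odd} gives $y\lesssim1+a_2y^2+y^\sigma/\lambda$. Choosing first $y$ and then $\lambda_0$ large yields (c).

Split $\mathcal C$ according to these cases, the value of $k$, and the dyadic sizes of $\tau$ and $\lambda$. There are $O(\ell^2)$ parts. On each part $E$, the quantities $\tau$, $\lambda$, $r$ and $\rho$ are constant up to bounded factors, and we use the same letters for representative values. It suffices to show that
\begin{equation}\label{eq:E}
\int_E\theta^{2/5}\lesssim\tau^{2/(\sigma+1)}.
\end{equation}
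If $a_k\gtrsim a$ on $E$, Lemma~\ref{lem:tech}(iii) covers $E$ by
\begin{equation}\label{eq:count}
\lesssim r^{-1}(\tau/a)^{1/(\sigma-k)}\quad\text{intervals on which}\quad|g^{(k)}|\gtrsim a\rho r^{-k}.
\end{equation}

\emph{The case $\lambda\le\lambda_0$.} Under (a) we have $\tau\gtrsim1$, and \eqref{eq:E} is trivial. Under (b), use \eqref{eq:count} with $a=1$. Since $g\lesssim\rho$ on $E$, each interval meets $E$ in a set of measure $\lesssim r$. So $|E|\lesssim\tau^{1/(\sigma-k)}$, and this is at most $\tau^{2/(\sigma+1)}$ because $\sigma\le2k+1$.

\emph{The case $\lambda>\lambda_0$.} On an interval $I$ where $|g''|\gtrsim\rho/r^2$, the substitution $v=\sqrt\lambda\,rg'(x)/\rho$ gives
\begin{equation}\label{eq:c}
\int_{E\cap I}\theta^{2/5}\lesssim r\lambda^{-1/2}\int_{\mathbb R}\min(1,|v|^{-6/5})\,dv\lesssim r\lambda^{-1/2}.
\end{equation}
On an interval $I$ where $|g'|\gtrsim\rho/r$, the set $E\cap I$ has measure $\lesssim r$, and $\theta\lesssim\lambda^{-3/2}$ on it. Thus
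\begin{equation}\label{eq:d}
\int_{E\cap I}\theta^{2/5}\lesssim r\lambda^{-3/5}.
\end{equation}

Under (a) and (c), the bounds \eqref{eq:count} and \eqref{eq:c} give $\int_E\theta^{2/5}\lesssim\tau^{\frac1{\sigma-2}+\frac1{2\sigma-1}}$. The exponent is at least $2/(\sigma+1)$ if and only if $\sigma^2-10\sigma+7\le0$. This holds for $2<\sigma\le9$.

Under (a) and (d), the bounds \eqref{eq:count} and \eqref{eq:d} give $\int_E\theta^{2/5}\lesssim\tau^{\frac1{\sigma-1}+\frac6{5(2\sigma-1)}}$. The exponent is at least $2/(\sigma+1)$ if and only if $4\sigma^2-35\sigma+21\le0$. This holds for $2<\sigma\le7$.

Under (b), use \eqref{eq:count} with $a=\lambda^{2-k}$. On each interval $g^{(k)}$ has no zero, so by Rolle's theorem $g'$ and $g''$ take each value at most $k$ times there. By (c) or (d), the part of $E$ in this interval is covered by a bounded number of intervals to which \eqref{eq:c} or \eqref{eq:d} applies. Hence
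\[
\int_E\theta^{2/5}\lesssim(\tau\lambda^{k-2})^{1/(\sigma-k)}\lambda^{-1/2}.
\]
The right side is monotone in $\lambda\in[1,\tau^{-2/(2\sigma-1)}]$. At the left endpoint it equals $\tau^{1/(\sigma-k)}$. At the right endpoint we have $\lambda\le\tau^{-1/(\sigma-2)}$, so it is at most $\tau^{\frac1{\sigma-2}+\frac1{2\sigma-1}}$. Both values were bounded above, and \eqref{eq:E} follows.
\end{proof}

\subsubsection*{Step 6: normalisation}

For every value of the pilot and every $x$ with $\Delta\ge1/n$, we have $h\ge n^{-2}$. Summing over the main subsample,
\[
Z(x)\lesssim\frac1{q_1h}\sum_i\mathbb{I}\{|X_i-x|\le h\}\le\frac1{q_1}\sum_i\frac1{\max(|X_i-x|,n^{-2})}.
\]
Thus $Z\lesssim n^2$ and $\int Z\le C_2\ell$, where $C_2\ge1$ does not depend on $C_1$.

Integrate \eqref{eq:reg} and \eqref{eq:crit}, using Lemma~\ref{lem:int}. The term $1/(n\Delta)$ and the points with $\Delta<1/n$ contribute $O(\ell/n)$. Then average over the pilot. The failure of \eqref{eq:pilot} contributes $O(n^{-4})$, and the variance of the conditional mean is at most the mean squared conditional bias. This proves \eqref{eq:goal}.

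Dividing $Z$ by its integral would create a new bias, so we imitate rejection sampling. Take $K=\lceil2M_0\ell\rceil$ independent copies $Z^{[1]},\ldots,Z^{[K]}$ of $Z$, with integrals $M_1,\ldots,M_K$. Put $\pi_j=\prod_{1\le i\le j}(1-M_i/M_0)$ and
\[
Z^*=\pi_K+\frac1{M_0}\sum_{j=1}^K\pi_{j-1}Z^{[j]}.
\]
This is a probability density, because its integral telescopes to one. It uses $K(p+2)q_1\le q/2$ observations if $C_1$ is large.

Let $\bar M=\E M_1$. We have $|\bar M-1|\le\|\E Z-f\|_2\to0$, so $\E\pi_K=(1-\bar M/M_0)^K\le1/n$. By independence,
\[
\E Z^*=\E\pi_K+(1-\E\pi_K)\frac{\E Z}{\bar M},\qquad\text{whence}\qquad\|\E Z^*-f\|_2\lesssim\|\E Z-f\|_2+\frac1n .
\]
Replace $Z^{[j]}$ by an independent copy $Z'$ with integral $M'$. This changes $Z^*$ pointwise by at most
\[
|Z^{[j]}-Z'|+|M_j-M'|\Big(1+\sum_{i>j}Z^{[i]}\Big).
\]
The two factors of the last product are independent. With $v=\int\Var Z$, we have $\Var M_j\le\min(v,M_0^2)$ and $\E\|Z\|_2^2\lesssim1+v$. The Efron--Stein inequality gives $\int\Var Z^*\lesssim K^3M_0^2v$. So $Z^*$ also satisfies the risk bound in \eqref{eq:goal}.

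Finally, replace $Z^*$ by $\int T_n(y,\cdot)Z^*(y)\,dy$. The kernel $T_n$ is nonnegative and integrates to one in each variable. This operator therefore preserves densities and is a contraction of $L^2$. It moves $f$ by $O(1/n)$, so the risk bound persists.

\subsubsection*{Step 7: the recursion}

Cut the observations into consecutive blocks of length $\lfloor q/2\rfloor$. Let $Z_k$ be the density $Z^*$ computed from the last block completed by time $k$, or the uniform density if there is none. Then $(A3)$ holds. The blocks are independent, and each is used at most $q$ times. Hence, for every $n'\le n$,
\begin{equation}\label{eq:partial}
\E\Big\|\sum_{k\le n'}(Z_k-f)\Big\|_2^2\lesssim q^2+n^2\|\E Z^*-f\|_2^2+nq\int\Var Z^*\lessapprox n^2R(n,q),
\end{equation}
because $q/n\approx1/N$. The same final bound holds for the increments used when $q<\ell^6$. With $\gamma_k=1/k$ we have $f_n=n^{-1}\sum_{k\le n}Z_k$, and Part 1 follows.

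For Part 2, use on the observations $2^j<k\le2^{j+1}$ the increments designed for sample size $2^j$ and window $\lceil2^{j\alpha}\rceil$. For the finitely many small $j$, use uniform increments. We have $R(n,\lceil n^\alpha\rceil)\asymp n^{-e}$ for some $e\le2s/(2s+1)$. By \eqref{eq:partial} and Minkowski's inequality,
\[
\big(\E\|f_n-f\|_2^2\big)^{1/2}\lessapprox\frac1n\sum_{2^j<n}2^{j(1-e/2)}\lesssim n^{-e/2}.
\]
This completes the proof.\qed

\end{document}
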